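\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\per}{per}

\title{Limits of message passing for marginal association probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation (BP) is a standard fast approximation of marginal association probabilities in tracking. We ask whether another message passing rule, using only the association weights and no node identifiers, could carry a better guarantee. Consider single-scan problems whose converged BP messages, written as odds, are at most $t$. We show that the smallest achievable worst-case ratio of an estimated probability to the true one is exactly $(t/2+\sqrt{1+t^2/4})^2$, and that BP attains it. The proof combines a new inequality, which bounds the exact marginals at the same cost per iteration as BP, with a family of graphs on which those bounds are asymptotically attained. It also shows that a uniformly random matching of a $d$-regular simple bipartite graph misses any given vertex with probability between $1/(1+\sqrt d)$ and $1/\sqrt d$, and that both ends are sharp up to $O(d^{-5/4})$.
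\end{abstract}

\section{Introduction}
\label{sec:Intro}
\noindent Trackers in the joint probabilistic data association family \cite{ForBar83} need the probability that each target produced each measurement. Williams and Lau \cite{WilLau14} estimated these probabilities with belief propagation (BP), proved that the iteration converges, and observed small errors, particularly at low signal-to-noise ratio (SNR). They left open whether the accuracy can be guaranteed, and whether the weighted Bethe energy of \cite{CheYed13} would improve it.

Other message passing rules have since been proposed, including fractional versions of BP \cite{WilLau18} and learned corrections \cite{LiaMey24}. This raises the question of how much room for improvement there is. Some restriction on the problems is needed. Ab\'ert, Csikv\'ari, Frenkel and Kun \cite{AbeCsi16} constructed $d$-regular bipartite graphs in which one edge lies in almost all perfect matchings, whereas BP gives every edge the same belief.

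This paper finds the best guarantee available to any message passing rule as a function of the size of the BP messages. The answer does not depend on the number of targets or on the size of the weights.

\subsection{Contributions}
\noindent Throughout, we treat the single-scan model of \cite{WilLau14}. A \emph{message passing method} is deterministic, sees only the weights, and does not use node identifiers. Its messages and its number of rounds are unrestricted. The contributions are:
\begin{itemize}
\item An exact lower bound for all such methods (Theorem~\ref{th:Minimax}). Suppose that the converged BP messages in both directions, written as odds, are at most $t$. Then every method can be forced to overstate some association probability by a factor arbitrarily close to $(t/2+\sqrt{1+t^2/4})^2$. BP never exceeds this factor.
\item A threshold when only the target-to-measurement messages are bounded by $t$. For $t<1$, BP achieves the factor $(1+t)/(1-t)$, which is optimal whenever $1/t$ is an integer. At $t=1$, no message passing method has any finite factor.
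\item Guaranteed bounds on the exact marginals of every problem, computed by an iteration with the same cost per step as BP (Theorem~\ref{th:Bounds}). On regular problems whose two degrees differ by a constant and whose weight grows in proportion to the degree, these bounds are asymptotically the exact range of the marginals (Theorem~\ref{th:Range}).
\item The range of the second-order term in the Kahn--Kim theorem on random matchings of regular graphs \cite{KahKim98}, in the bipartite case (Corollary~\ref{co:KK}).
\end{itemize}

\subsection{Outline of paper}
\noindent Section~\ref{sec:Back} states the model, the class of methods and three known results. Section~\ref{sec:Bounds} derives the guaranteed bounds and locates the BP beliefs relative to them. Section~\ref{sec:Extremal} constructs the extremal problems and proves the lower bound. Section~\ref{sec:Related} discusses related work.

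\section{Background}
\label{sec:Back}

\subsection{Data association model}
\noindent A \emph{problem} $G$ consists of $n$ targets, indexed by $i$ or $l$, and $m$ measurements, indexed by $j$ or $k$, with finite weights $\psi_{ij}\ge0$. These are the quantities $\psi_i(j)$ of \cite{WilLau14}. A pair is \emph{feasible} if $\psi_{ij}>0$, and the feasible pairs form a bipartite graph. An association event is a matching of this graph. Its probability is the product of its weights divided by $Z(G)$, the sum of these products over all matchings.

Let $p_i(j)$ be the probability that target $i$ is matched to measurement $j$. Let $q_i=p_i(0)$ be the probability that $i$ is missed, and $r_j$ the probability that $j$ is unmatched. A superscript indicates another problem, and $G-i$ denotes $G$ with $i$ deleted. Splitting the matchings according to the partner of $i$ gives $q_i=Z(G-i)/Z(G)$ and
\begin{equation}\label{eq:Exact}
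\frac1{q_i}=1+\sum_j\psi_{ij}r_j^{G-i},\qquad p_i(j)=q_i\psi_{ij}r_j^{G-i}.
\end{equation}
The model is symmetric between targets and measurements. We call the statement obtained by exchanging them the \emph{mirror} of a statement.

\subsection{Belief propagation}
\noindent BP converges to the unique solution of
\begin{equation}\label{eq:BP}
\mu_{ij}=\frac{\psi_{ij}}{1+\sum_{k\ne j}\eta_{ik}},\qquad
\eta_{ij}=\frac{\psi_{ij}}{1+\sum_{l\ne i}\mu_{lj}}
\end{equation}
(see \cite{WilLau14}, where $\mu_{ij}$ is written $\mu_{i\to j}$ and $\eta_{ij}$ is $\psi_i(j)\nu_{j\to i}$). Put $E_i=\sum_k\eta_{ik}$ and $M_j=\sum_l\mu_{lj}$. The beliefs are $\hat p_i(0)=1/(1+E_i)$ and
\begin{equation}\label{eq:Belief}
\hat p_i(j)=\frac{\eta_{ij}}{1+E_i}=\frac{\mu_{ij}}{1+M_j}.
\end{equation}
The two expressions agree because, for a feasible pair, both equal $\mu_{ij}\eta_{ij}/(\psi_{ij}+\mu_{ij}\eta_{ij})$.

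Thus $\eta_{ij}$ is the believed odds of the pair $(i,j)$ against a missed detection, and $\mu_{ij}$ is its believed odds against a false alarm or new target. We consider two classes of problems:
\begin{align*}
\mathcal A_t&:\ \mu_{ij}\le t\text{ and }\eta_{ij}\le t\text{ for all }i,j,\\
\mathcal B_t&:\ \mu_{ij}\le t\text{ for all }i,j.
\end{align*}
Membership can be read from the converged messages. Weights at most $t$ are sufficient for membership, but each class also contains problems with arbitrarily large weights.

\subsection{Message passing methods}
\noindent In a \emph{message passing method}, each target, measurement and feasible pair carries a state. Initial states depend only on the type of the object and, for a pair, on its weight. In each round, every object of a given type applies the same function to its own state and the multiset of adjacent states. A pair is adjacent to its two ends. The estimates $\tilde p_i(j)$ and $\tilde p_i(0)$ are functions of the final or limiting states of the pair and the target. For each target they form a distribution on $0$ and the feasible measurements.

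The class contains BP, its damped and fractional versions with parallel updates, and graph neural networks whose only inputs are the weights. We measure a method by its \emph{overstatement}
\[
\Lambda=\max_{i,\ j:\,p_i(j)>0}\ \frac{\tilde p_i(j)}{p_i(j)},
\]
where $j=0$ is included. Equivalently, $\Lambda$ is the least number such that no event concerning a single target is given more than $\Lambda$ times its true probability. The total variation error of each target is therefore at most $1-1/\Lambda$.

\subsection{Matchings and permanents}
\noindent We use three known results. The first follows from \eqref{eq:Exact} and its mirror by induction on the number of nodes.

\begin{fact}[\cite{HeiLie72}]\label{f:Mono}
For $l\ne i$ and all $j$, we have $q_l^{G-i}\le q_l$ and $r_j^{G-i}\ge r_j$.
\end{fact}

\begin{fact}[Correlation decay \cite{BayGam07}]\label{f:Local}
Fix a degree bound, a common edge weight $\lambda$ and $\epsilon>0$. There is a radius $L$ such that, among finite graphs with these parameters, the ball of radius $L$ about a node determines its probability of being unmatched to within $\epsilon$.
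\end{fact}

\begin{fact}[Alexandrov's inequality, see \cite{Lin81}]\label{f:Alex}
Let $X$ be a non-negative $N\times(N-2)$ matrix, $e$ a non-negative column and $f$ any real column. Then
\[
\per(e,f,X)^2\ge\per(e,e,X)\,\per(f,f,X).
\]
\end{fact}

Fact~\ref{f:Alex} is usually stated for positive $e$ and $X$, and extends by continuity.

\section{Guaranteed bounds on the marginals}
\label{sec:Bounds}
\noindent The difficulty with \eqref{eq:Exact} is that it refers to a smaller problem. In this section we replace it by an inequality that involves only the miss probabilities of $G$ itself, and then solve that inequality.

\subsection{An exchange inequality}
\noindent For a problem $H$, let $H^{j\to k}$ be the problem in which measurement $j$ is replaced by a copy of measurement $k$. In particular, $H^{j\to j}=H$.

\begin{lemma}\label{lem:Exchange}
Let $\rho_j=r_j^H$ and $A_{jk}=Z(H^{j\to k})/Z(H)$. Then for all $j,k$,
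\begin{equation}\label{eq:Exchange}
\rho_k^2A_{jk}+\rho_j^2A_{kj}\le2\rho_j\rho_k .
\end{equation}
\end{lemma}
\begin{proof}
There is equality for $j=k$, so let $j\ne k$ and $F=H-j-k$. Consider vectors $f$ with an entry $f_l$ for each target and an additional entry $f_0$. Define the symmetric bilinear form
\begin{align*}
\Phi(f,g)={}&f_0g_0Z(F)+\sum_l(f_0g_l+f_lg_0)Z(F-l)\\
&+\sum_{l\ne l'}f_lg_{l'}Z(F-l-l').
\end{align*}
When $f_0=g_0=1$, this is the value of $Z$ after two measurements with weights $(f_l)$ and $(g_l)$ are added to $F$.

We first write $\Phi$ as a limit of permanents. Take a row for each target, a private row for each measurement of $F$, and $L\ge2$ shared rows. Each measurement of $F$ gives a column containing its weights and a $1$ in its private row. The vector $f$ gives a column with $f_l$ in the target rows and $f_0/L$ in each shared row, and so does $g$. All other entries of these columns are zero. Complete the matrix to a square with $N'$ columns of ones. Its permanent is
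\[
N'!\,\big[\Phi(f,g)-f_0g_0Z(F)/L\big].
\]

Let $e$ have $e_0=1$ and all other entries zero. Applying Fact~\ref{f:Alex} and letting $L\to\infty$ gives $\Phi(e,f)^2\ge\Phi(e,e)\Phi(f,f)$ for every real $f$. Since $\Phi(e,e)=Z(F)>0$, we have $\Phi(f,f)\le0$ whenever $\Phi(e,f)=0$.

Now let $g^j$ have entries $g^j_0=1$ and $g^j_l=\psi_{lj}$, and define $g^k$ likewise. Writing $Z=Z(H)$,
\begin{gather*}
\Phi(e,g^j)=\rho_kZ,\quad\Phi(e,g^k)=\rho_jZ,\quad\Phi(g^j,g^k)=Z,\\
\Phi(g^j,g^j)=A_{kj}Z,\qquad\Phi(g^k,g^k)=A_{jk}Z.
\end{gather*}
The vector $f=\rho_jg^j-\rho_kg^k$ has $\Phi(e,f)=0$, and $\Phi(f,f)\le0$ is \eqref{eq:Exchange}.
\end{proof}

\subsection{Bounds by fixed point iteration}
\noindent For non-negative vectors $x$ and $y$, define
\begin{align*}
T_i(x)&=\bigg(1+\sum_j\frac{\psi_{ij}}{1+\sum_{l\ne i}\psi_{lj}x_l}\bigg)^{-1},\\
S_j(y)&=\bigg(1+\sum_l\frac{\psi_{lj}}{1+\sum_{k\ne j}\psi_{lk}y_k}\bigg)^{-1}.
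\end{align*}
Let $S_j^{-i}(y)$ be $S_j(y)$ with the term $l=i$ omitted. All of these maps are non-decreasing. The next lemma is the main inequality of the paper.

\begin{lemma}\label{lem:Super}
In every problem, $q\ge T(q)$ and $r\ge S(r)$ entrywise.
\end{lemma}
\begin{proof}
Fix $i$. Let $H$ be $G-i$ with an additional measurement $0$, all of whose weights are zero. Put $w_0=1$ and $w_j=\psi_{ij}$ for $j>0$. In this proof, sums over $j$ and $k$ include $0$. In the notation of Lemma~\ref{lem:Exchange}, $\rho_0=1$, so \eqref{eq:Exact} reads $\sum_jw_j\rho_j=1/q_i$.

Let $G_k$ be $G$ with one more measurement, which has weight $\psi_{lk}$ for each $l\ne i$ and weight zero for $i$. Expanding along the new measurement gives
\[
\frac{Z(G_k)}{Z(G)}=s_k,\qquad s_k=1+\sum_{l\ne i}\psi_{lk}q_l ,
\]
with $s_0=1$. Expanding along target $i$ instead gives $Z(G_k)=\sum_jw_jZ(H^{j\to k})$. Since $Z(H)=q_iZ(G)$, it follows that $\sum_jw_jA_{jk}=s_k/q_i$.

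Multiply \eqref{eq:Exchange} by $w_jw_k$ and sum over $j$ and $k$. The two terms on the left have the same sum, so
\[
\frac1{q_i}\sum_kw_k\rho_k^2s_k\le\frac1{q_i^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\frac1{q_i^2}\le\Big(\sum_kw_k\rho_k^2s_k\Big)\Big(\sum_k\frac{w_k}{s_k}\Big)\le\frac1{q_i}\cdot\frac1{T_i(q)}.
\]
Hence $q_i\ge T_i(q)$. The second claim is the mirror of the first.
\end{proof}

\begin{theorem}\label{th:Bounds}
Let $x,y\ge0$ satisfy $x\le T(x)$ and $y\le S(y)$. Then for all $i$ and $j$,
\begin{gather}
x_i\le q_i\le\Big(1+\sum_k\psi_{ik}S_k^{-i}(y)\Big)^{-1},\label{eq:QBound}\\
p_i(j)\ge x_i\psi_{ij}S_j^{-i}(y).\label{eq:PBound}
\end{gather}
\end{theorem}
\begin{proof}
We use a standard comparison argument for monotone maps (cf.\ \cite{Yat95}). For $L>1$, scaling the argument of $T_i$ by $L$ divides its outer sum by at most $L$. Hence
\begin{equation}\label{eq:Scale}
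T_i(Lq)<L\,T_i(q),
\end{equation}
and the same holds for any non-negative vector in place of $q$. Suppose that $L=\max_ix_i/q_i>1$. Then Lemma~\ref{lem:Super} gives
\[
x_i\le T_i(x)\le T_i(Lq)<LT_i(q)\le Lq_i
\]
for every $i$, a contradiction. Thus $x\le q$, and likewise $y\le r$.

Fact~\ref{f:Mono} now gives $r^{G-i}\ge y$. Applying Lemma~\ref{lem:Super} to $G-i$,
\[
r_j^{G-i}\ge S_j^{-i}(r^{G-i})\ge S_j^{-i}(y).
\]
Substitution in \eqref{eq:Exact} completes the proof.
\end{proof}

The iterates of $T$ and $S$ started from zero are increasing, so they satisfy the hypothesis at every step. The bounds are therefore valid whenever the iteration is stopped. Each step costs $O(nm)$ operations, since every inner sum is a full sum less one term.

\subsection{Position of the BP beliefs}
\noindent We next show that a rescaling of the BP beliefs satisfies the hypothesis of Theorem~\ref{th:Bounds}. Define
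\[
R_t=t/2+\sqrt{1+t^2/4},\qquad\text{so that}\quad R_t-1/R_t=t .
\]

\begin{lemma}\label{lem:Sub}
Let $t>0$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] all $\mu_{lj}\le t$, and $R=1+t$;
\item[(b)] all $\eta_{lj}\le t<1$, and $R=1/(1-t)$;
\item[(c)] all $\mu_{lj}\le t$, all $\eta_{lj}\le t$, and $R=R_t$.
\end{itemize}
Then $x_l=1/(1+RE_l)$ satisfies, for all $i,j$,
\begin{equation}\label{eq:Sub}
\frac{\psi_{ij}}{1+\sum_{l\ne i}\psi_{lj}x_l}\le R\,\eta_{ij}.
\end{equation}
In particular, $x\le T(x)$.
\end{lemma}
\begin{proof}
Put $\theta=1-1/R$. By \eqref{eq:BP}, $\psi_{lj}=\mu_{lj}(1+E_l-\eta_{lj})$. Therefore
\[
R\psi_{lj}x_l\ge\mu_{lj}(1-\epsilon_{lj}),\qquad
\epsilon_{lj}=\frac{\max(\eta_{lj}-\theta,0)}{1+E_l-\theta}.
\]
It suffices to prove that
\begin{equation}\label{eq:Goal}
\sum_l\mu_{lj}\epsilon_{lj}\le R-1,
\end{equation}
since then $R(1+\sum_{l\ne i}\psi_{lj}x_l)\ge1+\sum_{l\ne i}\mu_{lj}$, which gives \eqref{eq:Sub}. Note that $\epsilon_{lj}$ does not decrease if $\theta$ is replaced by a smaller non-negative number.

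In case (a), replacing $\theta$ by $0$ gives $\epsilon_{lj}\le\hat p_l(j)$. These beliefs sum over $l$ to at most one by \eqref{eq:Belief}, so \eqref{eq:Goal} holds.

In case (b), $\theta=t$ and every $\epsilon_{lj}$ is zero.

In case (c), we have $t-\theta=R-1>0$, so $\kappa=\theta/t<1$. Also $\kappa\eta_{lj}\le\theta$ and $\kappa\mu_{lj}\le\theta<1$. For a feasible pair, replacing $\theta$ by $\kappa\eta_{lj}$ and using \eqref{eq:Belief} gives
\[
\epsilon_{lj}\le\frac{(1-\kappa)\hat p_l(j)}{1-\kappa\hat p_l(j)}
=\frac{(1-\kappa)\mu_{lj}}{1+M_j-\kappa\mu_{lj}}\le\frac{(1-\kappa)\mu_{lj}}{M_j}.
\]
The sum in \eqref{eq:Goal} is therefore at most $t(1-\kappa)=R-1$.

Finally, summing \eqref{eq:Sub} over $j$ gives $T_i(x)\ge x_i$.
\end{proof}

The odds that target $i$ is detected are $O_i=(1-q_i)/q_i$. BP estimates them by $E_i$.

\begin{theorem}\label{th:BP}
On $\mathcal A_t$, let $R=R'=R_t$. On $\mathcal B_t$ with $t<1$, let $R=1+t$ and $R'=1/(1-t)$. In either case, BP satisfies
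\[
E_i/R'\le O_i\le R\,E_i\quad\text{for all }i,\qquad\Lambda\le RR'.
\]
\end{theorem}
\begin{proof}
Take $x_l=1/(1+RE_l)$ and $y_k=1/(1+R'M_k)$. Lemma~\ref{lem:Sub} gives $x\le T(x)$, by case (c) or (a). Its mirror, by case (c) or (b), gives $y\le S(y)$ and
\[
\psi_{ij}S_j^{-i}(y)\ge\frac{\psi_{ij}}{1+R'\sum_{l\ne i}\mu_{lj}}\ge\frac{\eta_{ij}}{R'}.
\]
The bounds on $O_i$ now follow from \eqref{eq:QBound}. Since $x_i\ge\hat p_i(0)/R$, we have $p_i(0)\ge\hat p_i(0)/R$, and \eqref{eq:PBound} gives $p_i(j)\ge\hat p_i(j)/(RR')$.
\end{proof}

\section{Extremal problems}
\label{sec:Extremal}
\noindent We now show that the preceding bounds cannot be improved by message passing. We build problems that look entirely uniform to such a method, but whose true marginals reach the limits set by Theorem~\ref{th:Bounds}.

\subsection{Regular problems}
\noindent A problem is \emph{$(d,c,\lambda)$-regular} if every target has $d$ feasible measurements, every measurement has $c$ feasible targets, and every non-zero weight is $\lambda$.

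On such a problem, induction on the rounds shows that all objects of the same type have the same state. Hence every message passing method returns
\begin{equation}\label{eq:Blind}
\tilde p_i(0)=\tilde q,\qquad\tilde p_i(j)=(1-\tilde q)/d
\end{equation}
for all feasible pairs, with a single number $\tilde q$. This symmetry argument goes back to Angluin \cite{Ang80}. It is the only property of the method that we use.

The BP messages are constants with $\mu(1+(d-1)\eta)=\lambda=\eta(1+(c-1)\mu)$. Consequently,
\begin{equation}\label{eq:RegBP}
1/\mu-1/\eta=d-c .
\end{equation}
The maps $T$ and $S$ have constant fixed points, given by the positive roots of
\begin{align}
x+(d-c+1)\lambda x+(c-1)\lambda x^2&=1,\label{eq:RegX}\\
y+(c-d+1)\lambda y+(d-1)\lambda y^2&=1.\label{eq:RegY}
\end{align}

\subsection{Construction}
\noindent Lemma~\ref{lem:Exchange} is an equality when the two measurements are identical. This suggests making the measurements of each target nearly identical, while keeping the graph tree-like on a larger scale.

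Fix an integer $\sigma\ge0$, let $|d-c|\le\sigma$, and put $\Delta=\lceil d^{3/4}\rceil$. We take $d$ sufficiently large in terms of $\sigma$. Define rooted problems $\Gamma_h$, with all non-zero weights equal to $\lambda$, as follows. The problem $\Gamma_0$ is a single target. To form $\Gamma_{h+1}$:
\begin{enumerate}
\item Take a \emph{block} of $c-\Delta$ targets and $d$ measurements. Call one target the \emph{root} and one measurement \emph{special}. The other measurements are \emph{ordinary}.
\item Make every pair in the block feasible, except the root and the special measurement.
\item Join each ordinary measurement to the roots of $\Delta$ new copies of $\Gamma_h$. Join the special measurement to the roots of $\Delta+1$ new copies.
\end{enumerate}
The root has degree $d-1$. All other nodes have their full degree $d$ or $c$, except the copies of $\Gamma_0$, which lie at distance at least $h+1$ from the root.

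Let $z_h$ be the miss probability of the root of $\Gamma_h$. All $\Gamma_{h'}$ with $h'\ge h$ have the same ball of radius $h$ about the root. By Fact~\ref{f:Local}, $z_h$ converges to a limit $z$. The next lemma says that $z$ nearly satisfies \eqref{eq:RegX} as an upper bound.

\begin{lemma}\label{lem:Gadget}
For all $d$ sufficiently large in terms of $\sigma$, and all $\lambda>0$,
\begin{multline}\label{eq:Gadget}
z+(d-c+1-3d^{-1/4})\lambda z\\+(1-2d^{-3/4})(c-1)\lambda z^2\le1 .
\end{multline}
\end{lemma}
\begin{proof}
Sum over the matchings of the attached copies of $\Gamma_h$. Up to a common factor, an ordinary measurement that is not matched inside the block then receives weight $1+\Delta\lambda z_h$. The special measurement receives $1+(\Delta+1)\lambda z_h$. The block therefore behaves as a separate problem with weights
\[
a=\frac{\lambda}{1+\Delta\lambda z_h},\qquad a'=\frac{\lambda}{1+(\Delta+1)\lambda z_h}
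\]
at the ordinary and special measurements. Note that $a/2\le a'\le a$.

Let $C$ be this problem with the root deleted. It has $N=c-\Delta-1$ identical targets, each missed with some probability $s$. Put $D=d-N$, which is positive for large $d$. The expected number of unmatched measurements in $C$ is
\[
U=D+Ns .
\]

Let $\rho$ and $\rho'$ be the probabilities that an ordinary measurement and the special measurement are unmatched in $C$. Deleting the special one leaves $d-1$ ordinary measurements. Deleting an ordinary one leaves the same problem, except that one measurement has weight $a'$ in place of $a$. Hence $\rho'\le2\rho$, and $U=(d-1)\rho+\rho'\le(d+1)\rho$. With $\tau=(d-1)/(d+1)$, equation \eqref{eq:Exact} at the root gives
\begin{equation}\label{eq:Root}
1/z_{h+1}=1+a(d-1)\rho\ge1+\tau aU .
\end{equation}

Next we bound $s$ from below. If a target is deleted from $C$, the remaining miss probabilities do not increase, by Fact~\ref{f:Mono}. The expected number of unmatched measurements is then at most $U+1$. Applying \eqref{eq:Exact} in $C$, and using $U\ge D$ and \eqref{eq:Root},
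\[
\frac1s\le1+a(U+1)\le\frac{D+1}{\tau D}(1+\tau aU)\le\frac{D+1}{\tau Dz_{h+1}} .
\]

Substitute this bound on $s$ into \eqref{eq:Root} and let $h\to\infty$. With $\gamma=\tau^2D/(D+1)$, we obtain
\[
(1-z)(1+\Delta\lambda z)\ge\lambda z(\tau D+\gamma Nz),
\]
that is,
\[
z+(\tau D-\Delta)\lambda z+(\Delta+\gamma N)\lambda z^2\le1 .
\]
Here $\tau D-\Delta=d-c+1-2D/(d+1)$ and $\Delta+\gamma N\ge\gamma(c-1)$. Since $D=d^{3/4}+O(1)$, for large $d$ we have $2D/(d+1)\le3d^{-1/4}$ and $\gamma\ge1-2d^{-3/4}$.
\end{proof}

The mirror construction gives problems $\Gamma'_h$ rooted at a measurement. The limiting probability $z'$ that this root is unmatched satisfies \eqref{eq:Gadget} with $d$ and $c$ exchanged. We now assemble these pieces into a regular problem.

\begin{lemma}\label{lem:Assemble}
Let $d,c$ be as above, let $\epsilon>0$, and label each of $d$ measurements as \emph{low} or \emph{high}. There is a finite $(d,c,\lambda)$-regular problem $G$ with a target $i$ for which these are the feasible measurements, and $r_j^{G-i}$ is within $\epsilon$ of
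\[
z'\ \text{ if $j$ is low},\qquad\frac1{1+(c-1)\lambda z}\ \text{ if $j$ is high}.
\]
\end{lemma}
\begin{proof}
Join a target $i$ to the $d$ measurements. Make each low measurement the root of a new copy of $\Gamma'_h$. Join each high measurement to the roots of $c-1$ new copies of $\Gamma_h$. After $i$ is deleted, the measurements lie in separate components, and their probabilities of being unmatched tend to the stated values as $h\to\infty$.

Nodes of less than full degree lie at distance at least $h$ from $i$, and it remains to complete them. Take $c$ disjoint copies of the problem. For each missing edge at a target, add a new measurement joined to the $c$ copies of that target. Then take $d$ copies of the result. For each missing edge at a measurement, add a new target joined to the $d$ copies of that measurement.

The final problem is regular, and the ball of radius $h-1$ about any copy of $i$ is unchanged. For large $h$, Fact~\ref{f:Local} gives the claim.
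\end{proof}

\subsection{Exact range of the marginals}
\noindent Fix an integer $\sigma\ge0$ and a real number $\omega>0$. Let $d\to\infty$ with
\begin{equation}\label{eq:Regime}
c=d-\sigma,\qquad\lambda/d\to\omega .
\end{equation}
Define $u,v>0$ and $K$ by
\begin{equation}\label{eq:UV}
u(u+\sigma+1)=v(v-\sigma+1)=\frac1\omega,\qquad K=\frac1{\omega uv}.
\end{equation}

Lemma~\ref{lem:Gadget} and its mirror give $dz\le u+o(1)$ and $dz'\le v+o(1)$. Taking $\epsilon=o(1/\lambda)$ in Lemma~\ref{lem:Assemble}, we may therefore arrange that
\begin{equation}\label{eq:HighLow}
\begin{aligned}
\lambda r_j^{G-i}&\le\omega v+o(1)&&\text{for low }j,\\
\lambda r_j^{G-i}&\ge1/u-o(1)&&\text{for high }j.
\end{aligned}
\end{equation}
The ratio of these two levels is $K$.

\begin{theorem}\label{th:Range}
Under \eqref{eq:Regime}, the extremes over all $(d,c,\lambda)$-regular problems, targets and feasible pairs satisfy
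\[
\inf q_i\sim\frac ud,\qquad\sup q_i\sim\frac1{\omega vd},\qquad\inf p_i(j)\sim\frac1{Kd}.
\]
These are asymptotically the three bounds of Theorem~\ref{th:Bounds}, evaluated at the fixed points \eqref{eq:RegX} and \eqref{eq:RegY}.
\end{theorem}
\begin{proof}
The fixed points satisfy $dx\to u$ and $dy\to v$, and hence $dS_j^{-i}(y)\to v$ for feasible pairs. The bounds \eqref{eq:QBound} and \eqref{eq:PBound} are thus asymptotic to the three stated values.

For the converse, substitute \eqref{eq:HighLow} into \eqref{eq:Exact}. If all measurements are high, then $q_i\le(1+o(1))u/d$. If all are low, then $q_i\ge(1-o(1))/(\omega vd)$. If exactly one measurement $j$ is low, then
\begin{equation}\label{eq:OneLow}
p_i(j)\le\frac{1+o(1)}{Kd},\qquad q_i=O(1/d).
\end{equation}
\end{proof}

\subsection{Lower bound for message passing}
\noindent We can now prove the main result. Each hard problem in it works against all methods at once. The bounds therefore hold even if the method is chosen after the problem and its exact marginals are known.

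\begin{theorem}\label{th:Minimax}
Let $\mathcal C=\mathcal A_t$ with $t>0$ and $K_*=R_t^2$, or let $\mathcal C=\mathcal B_{1/\sigma}$ with an integer $\sigma\ge2$ and $K_*=(\sigma+1)/(\sigma-1)$. Let $\epsilon>0$.
\begin{itemize}
\item[(i)] BP has $\Lambda\le K_*$ throughout $\mathcal C$. There is a problem in $\mathcal C$ on which every message passing method has $\Lambda\ge K_*-\epsilon$.
\item[(ii)] BP has total variation error at most $1-1/K_*$ at every target throughout $\mathcal C$. There is a problem in $\mathcal C$ on which every message passing method has total variation error at least
\[
\frac{\sqrt{K_*}-1}{\sqrt{K_*}+1}-\epsilon
\]
at some target.
\item[(iii)] On $\mathcal A_t$, BP estimates all detection odds to within a factor $R_t$. There is a problem in $\mathcal A_t$ on which every message passing method errs in these odds by a factor of at least $R_t-\epsilon$.
\item[(iv)] There are problems in $\mathcal B_1$ on which every message passing method has $\Lambda\ge1/\epsilon$, and has total variation error at least $1-\epsilon$ at some target.
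\end{itemize}
\end{theorem}
\begin{proof}
The statements about BP follow from Theorem~\ref{th:BP}. For the lower bounds, we first work under \eqref{eq:Regime} with general $\sigma$ and $\omega$, and then choose these parameters.

Suppose that exactly one measurement $j$ of target $i$ is low. By \eqref{eq:Blind} and \eqref{eq:OneLow},
\[
1=\tilde p_i(0)+d\,\tilde p_i(j)\le\Lambda\big(q_i+d\,p_i(j)\big)\le\Lambda\,\frac{1+o(1)}K .
\]
Thus $\Lambda\ge K-o(1)$.

Next, let $\alpha=1/(1+\sqrt K)$ and make $\lfloor\alpha d\rfloor$ of the measurements high. By \eqref{eq:Blind}, the method gives this set probability at most $\alpha$. By \eqref{eq:HighLow}, its true probability is at least
\[
\frac{\alpha K}{\alpha K+1-\alpha}-o(1)=\frac{\sqrt K}{1+\sqrt K}-o(1).
\]
The total variation error is therefore at least $(\sqrt K-1)/(\sqrt K+1)-o(1)$.

Finally, take the disjoint union of a problem with all measurements of $i$ high and a problem with all of them low. This union is regular. The two distinguished targets receive the same estimate, but their detection odds differ by a factor of at least $K-o(1)$. One of the two estimates is wrong by a factor of at least $\sqrt K-o(1)$.

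For $\mathcal A_t$, choose $\sigma=0$ and $\lambda=t+(d-1)t^2$. Then $\mu=\eta=t$, so the problems belong to $\mathcal A_t$. Here $\omega=t^2$ and $u=v=1/(tR_t)$, which gives $K=R_t^2$.

For $\mathcal B_{1/\sigma}$ with $\sigma\ge1$, equation \eqref{eq:RegBP} shows that $\mu<1/\sigma$ for every $\lambda$. By \eqref{eq:UV}, $K=(u+\sigma+1)/v$. As $\omega\to\infty$, we have $u\to0$ and $v\to\sigma-1$. Hence $K$ tends to $(\sigma+1)/(\sigma-1)$ if $\sigma\ge2$, and to infinity if $\sigma=1$. Choose $\omega$ large, and then $d$ large.
\end{proof}

For example, the optimal overstatement on $\mathcal A_t$ is about $1.105$ at $t=0.1$, and $(3+\sqrt5)/2$ at $t=1$. The threshold in (iv) has a direct reading. A problem lies in $\mathcal B_t$ for some $t<1$ exactly when BP regards ``false alarm or new target'' as strictly the most likely origin of every measurement.

\subsection{Uniformly random matchings}
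\noindent With $\lambda=1$ and $c=d$, the association event is a uniformly random matching of a regular bipartite graph.

\begin{corollary}\label{co:KK}
In a $d$-regular simple bipartite graph, the probability $q$ that a uniformly random matching misses a given vertex satisfies
\[
\frac1{1+\sqrt d}\le q\le\frac1{\sqrt d}.
\]
As $d\to\infty$, the extremes over all such graphs and vertices are
\begin{align*}
\inf q&=d^{-1/2}-d^{-1}+O(d^{-5/4}),\\
\sup q&=d^{-1/2}+O(d^{-5/4}).
\end{align*}
\end{corollary}
\begin{proof}
Equations \eqref{eq:RegX} and \eqref{eq:RegY} give $x=y=1/(1+\sqrt d)$. Since $S_j^{-i}(y)\ge y$, Theorem~\ref{th:Bounds} gives $x\le q\le1/(1+dy)\le1/\sqrt d$.

By symmetry, $z'=z$. Put $\zeta=z\sqrt d$. Inequality \eqref{eq:Gadget} shows first that $\zeta=O(1)$, and then that
\[
(\zeta+d^{-1/2})^2\le1+O(d^{-3/4}).
\]
Hence $z\le(1+O(d^{-3/4}))x$.

Apply Lemma~\ref{lem:Assemble} with $\epsilon\to0$. If all measurements are high, $q_i$ tends to the value of $T_i$ at the constant vector $z$. By monotonicity and \eqref{eq:Scale}, this is at most $(1+O(d^{-3/4}))x$. If all are low, $q_i$ tends to $1/(1+dz)\ge d^{-1/2}-O(d^{-5/4})$.
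\end{proof}

The BP belief in this case is $d^{-1/2}-\frac12d^{-1}+O(d^{-3/2})$. To second order, it is the midpoint of the possible range.

\section{Relationship to other methods}
\label{sec:Related}

\subsection{Weighted Bethe energy and learned updates}
\noindent Chertkov and Yedidia \cite{CheYed13} showed that some weighting of the Bethe energy recovers the permanent exactly. On a regular problem, however, the parallel fractional updates satisfy \eqref{eq:Blind} for every weighting. By Theorem~\ref{th:Minimax}, no weighting improves on the worst-case overstatement of BP on $\mathcal A_t$, even if it is tuned to the problem. This does not conflict with the gains on simulated scenarios reported in \cite{WilLau18}.

The same conclusion applies to a learned rule whose only inputs are the weights. It does not cover rules that use further sensor features, as in \cite{LiaMey24}. Nor does it cover junction trees, sampling or the correlation decay recursion, all of which distinguish between nodes.

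\subsection{Other bounds on marginals and permanents}
\noindent Bounds on the marginals of general graphical models are given in \cite{Ihl07,MooKap08}, and Chen \cite{Che18} applied permanent estimates of Roos to association probabilities. Theorem~\ref{th:Bounds} instead uses an inequality specific to matchings.

For the permanent itself, the worst-case ratio of the Bethe approximation \cite{Von13} is known exactly \cite{AnaRez19}, and better deterministic approximations have recently been found \cite{Ana26,DonJai26}. Those guarantees allow a factor exponential in $n$, so they do not directly control individual marginals. Alexandrov's inequality is familiar from Egorychev's proof of the van der Waerden conjecture \cite{Lin81}. We have not found Lemma~\ref{lem:Super} in the literature.

\subsection{Random matchings in regular graphs}
\noindent Kahn and Kim \cite{KahKim98} proved that $q=(1+o(1))d^{-1/2}$ in every $d$-regular simple graph. Corollary~\ref{co:KK} covers only bipartite graphs, but determines the range of the term of order $1/d$. We know of no earlier result that does so.

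Chains of complete bipartite blocks were used in \cite{AbeCsi16} to bias perfect matchings. Lee \cite{Lee24} used a recursive construction with a root of deficient degree to obtain extreme vertex probabilities in hypergraphs. Our construction shares these features. It differs in using unbalanced blocks, chosen so that Lemma~\ref{lem:Super} is nearly an equality.

\section{Conclusion}
\noindent We have determined the smallest worst-case overstatement that message passing can achieve on single-scan problems with BP messages at most $t$, and shown that BP attains it. A better guarantee of this kind requires a method that does more than exchange messages anonymously over the weights.

The results have several limits. The lower bounds concern the worst target rather than the average one. The extremal graphs are large, and we do not claim that they arise from Gaussian tracks in a low-dimensional space. The guarantees weaken as the messages grow, which is typical at high SNR. In total variation, our upper and lower bounds differ by a factor of up to four. Remaining questions include the exact total variation constant, the optimal factor on $\mathcal B_t$ when $1/t$ is not an integer, and Corollary~\ref{co:KK} for non-bipartite graphs.

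\end{document}
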